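# Out-of-focus deconvolution in a periodic setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A periodic image is observed in white noise after being averaged over an aperture, which we take to be a smooth convex set with positively curved boundary. This is the planar form of box-car deconvolution. On the circle, typical widths are good and rational widths destroy identifiability. We show that in the plane the role of arithmetic is reversed. The degree of ill-posedness of a disc is 5/2 for almost every radius. It is 2 when the squared radius is rational, provided that no Fourier coefficient of the kernel vanishes, a condition which concerns finitely many frequencies. No centrally symmetric aperture has degree below 2. We characterise those which attain the corresponding rate to within constants, and all of them are rational ellipses. An aperture with a non-degenerate asymmetry, however slight, has degree 3/2 at almost every size and orientation. Over Besov balls $B^s_{q,r}$ in $L^p$ loss, with $q\le2$ or $p\le q$, we find the minimax exponent for typical apertures, where it has two phases, and for a family of rational ellipses, where it has three. When $q\le 2$, a single estimator attains these exponents without knowing the class or the loss.

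*Key words and phrases.* Adaptive estimation, deconvolution, Bessel zeros, Diophantine approximation, unipotent flows.

## 1 Deblurring in white noise

The data are

$$Y_n(dt)=f\star g(t)\,dt+\varepsilon W(dt),\qquad t\in T=\mathbb R^2/\mathbb Z^2,\quad \varepsilon=n^{-1/2},\tag{1}$$

where $W$ is Gaussian white noise, $f$ is an unknown periodic image and

$$f\star g(t)=\frac1{|\Omega|}\int_\Omega f(t-u)\,du.\tag{2}$$

The aperture $\Omega$ is known. It is an *oval*: a compact convex set whose boundary is $C^\infty$ with positive curvature. Let $h(\xi)=\max_{x\in\Omega}x\cdot\xi$, and let $\rho(\varphi)$ be the radius of curvature at the point with outer normal $(\cos\varphi,\sin\varphi)$.

We call $\Omega$ *symmetric* if $\Omega=-\Omega$, and *skew* if all zeros of $\rho(\varphi)-\rho(\varphi+\pi)$ are simple. It is a *rational ellipse* if $h^2$ is a quadratic form with rational coefficients. For a disc of radius $a$ this means $a^2\in\mathbb Q$. We consider three kinds of aperture and attach a number $\nu$ to each.

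**(A1)** *Typical symmetric aperture*, $\nu=5/2$. Either $\Omega$ is a disc whose radius lies outside a null set, or $\Omega=M\Omega_0$, where $\Omega_0$ is any symmetric oval and $M$ lies outside a null subset of $GL_2(\mathbb R)$.

**(A2)** *Arithmetic aperture*, $\nu=2$. Here $\Omega$ is a rational ellipse and no Fourier coefficient $g_l$ vanishes.

**(A3)** *Typical skew aperture*, $\nu=3/2$. Here $\Omega=M\Omega_0$, where $\Omega_0$ is any skew oval and $M$ lies outside a null set of rotation-dilations.

The null sets are those produced in section 6. They may depend on $\Omega_0$ but not on the function class or the loss.

We prove that $\nu$ is the degree of ill-posedness in each case. For instance, the minimax value of $\mathbb E\|\hat f-f\|_2$ over a Sobolev ball of smoothness $s>0$ is

$$n^{-\frac{s}{2s+2\nu+2}+o(1)}.\tag{3}$$

**Comments** 1. On the circle, Johnstone, Kerkyacharian, Picard & Raimondo (2004) obtained degree 3/2 for box-cars of badly approximable width and proposed extending their WaveD method to images. Kerkyacharian, Picard & Raimondo (2007) showed that almost every width does as well up to logarithms. In the plane, almost every radius loses half a derivative against the best radii.

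2. The reversal comes from the second term in the expansion of the zeros of the Bessel function $J_1$. That term is irrational, and it keeps the zeros away from the values of a rational quadratic form; see (6). The zeros of the sine have no such term.

3. Every oval has Fourier envelope $|l|^{-3/2}$, which suggests $\nu=3/2$. Central symmetry always costs at least half a derivative more, and typically a full derivative. A tiny deformation removes this cost at almost every size and orientation: the support function $1+c\cos3\varphi$ defines a skew oval for every $0<c<1/8$.

4. A rational ellipse has $g_l\ne0$ for all large $|l|$, so the last condition in (A2) concerns finitely many frequencies. It is necessary for consistency. In section 6.5 we verify it for all discs with $256a^2\in\mathbb N$.

5. Two cases are left open: the range $2<q<p$ for symmetric apertures, and an intermediate range of smoothness for some rational ellipses (Theorem 1(iii)).

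Section 2 describes the spectrum of the blur and the function classes. Section 3 defines the estimators and section 4 states the results. The statistical arguments are in section 5 and the Diophantine ones in section 6.

## 2 Motivations and preliminaries

### 2.1 Out-of-focus blur and its spectrum

In geometrical optics, a defocused camera replaces each point of a scene by a copy of its aperture, which gives (2). Engineers modify apertures to avoid spectral zeros; see Veeraraghavan et al. (2007). Our results measure what those zeros cost.

Put $e_l(x)=e^{2\pi il\cdot x}$. The Fourier coefficients of (1) are $y_l=g_lf_l+\varepsilon z_l$, where $g_l=\hat g(l)$ and $\hat g(\xi)=|\Omega|^{-1}\int_\Omega e^{-2\pi i\xi\cdot x}dx$. Let $\varphi$ be the polar angle of $\xi$. Stationary phase (Herz 1962; Hörmander 1983, section 7.7) gives, for large $|\xi|$,

$$\hat g(\xi)=|\xi|^{-3/2}\Big\{A(\xi)e^{-2\pi ih(\xi)}+\overline{A(-\xi)}\,e^{2\pi ih(-\xi)}\Big\}.\tag{4}$$

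Here $A\sim\sum_{k\ge0}A_k(\varphi)|\xi|^{-k}$, the expansion may be differentiated termwise, and $A_0=(2\pi|\Omega|)^{-1}\rho^{1/2}e^{3\pi i/4}$.

For a symmetric oval the two terms of (4) are conjugate. Setting $\Phi=8h-\frac4\pi(\arg A-\frac{3\pi}4)$, we obtain

$$|\hat g(\xi)|\asymp|\xi|^{-3/2}\operatorname{dist}(\Phi(\xi),1+4\mathbb Z),\qquad \Phi(\xi)=8h(\xi)+\frac{c(\varphi)}{|\xi|}+O(|\xi|^{-2}).\tag{5}$$

The function $c$ is smooth, and the radial derivative of $\Phi$ is of order one.

For an ellipse, $\hat g=J_1(2\pi h)/(\pi h)$. Define

$$Q(l,K)=64h(l)^2-K^2,\qquad \Lambda=\{(l,K)\in\mathbb Z^2\times\mathbb Z:K\equiv1\bmod4\}.$$

Section 6.5 shows that, for large $|l|$,

$$|g_l|\asymp|l|^{-5/2}\min_{K>0,\ K\equiv1\,(4)}\Big|Q(l,K)+\frac{12}{\pi^2}+O(|l|^{-2})\Big|.\tag{6}$$

A rational ellipse is *ruled* if $Q$ is constant on some progression $P+\mathbb Zv\subset\Lambda$ with $v\neq0$.

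A disc of radius $u/(8w)$, with $u,w\in\mathbb N$ and $u$ odd, is ruled, because $Q(wt,0,ut)=0$ and $ut\equiv1$ for $t\equiv u\bmod4$. This includes every radius below $1/4$ that is a whole number of pixels in a $2^J\times2^J$ image. The disc of radius $\sqrt3/16$ is not ruled, because $\frac34|l|^2-K^2$ has no non-trivial rational zero.

### 2.2 A band-limited decomposition

Fix a smooth even $\chi:\mathbb R^2\to[0,1]$, equal to 1 on $[-1,1]^2$ and to 0 outside $(-2,2)^2$. At level $j$ we write $N=2^j$. Let $w_0=\chi$ and $w_j(l)=\chi(l/N)-\chi(2l/N)$ for $j\geq 1$. These windows are supported in

$$C_0=\{|l|_\infty<2\},\qquad C_j=\{N/2<|l|_\infty<2N\}.$$

Put $\Delta_jf=\sum_lw_j(l)f_le_l$.

Let $Z_j\subset T$ be the grid of mesh $1/(8N)$. It has $64N^2$ points, and norms and inner products on it refer to the uniform probability. For $u\in\mathbb R^{Z_j}$ define

$$\mathcal S_ju=|Z_j|^{-1}\sum_{z\in Z_j}u(z)k_j(\cdot-z),\qquad k_j=\sum_l\chi(l/2N)e_l.$$

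If $b$ is the restriction of $\Delta_jf$ to $Z_j$, then for $1\le p\le\infty$

$$\mathcal S_jb=\Delta_jf,\qquad\|b\|_p\lesssim\|\Delta_jf\|_p,\qquad\|\mathcal S_ju\|_p\lesssim\|u\|_p.\tag{7}$$

The identity holds because the grid integrates trigonometric polynomials of degree below $8N$ exactly. The inequalities follow from $|k_j(x)|\lesssim N^2(1+N|x|)^{-3}$ and Schur's test.

### 2.3 Target functions

For $s>0$ and $1\le q,r\le\infty$, the norm of $B^s_{q,r}(T)$ is the $\ell^r$ norm of $(2^{js}\|\Delta_jf\|_q)_{j\ge0}$. We fix a ball $\mathcal F$ centred at zero in this space and study

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p.$$

A function $u$ with spectrum in $|l|\asymp N$ has Besov norm $\lesssim N^s\|u\|_q$.

## 3 Deconvolution by trimming and shrinkage

### 3.1 Trimmed inversion

For a symmetric aperture, a few frequencies can carry most of the inversion noise. A spatially sparse signal can be recovered without them. We therefore compute several inversions at each level, omitting more and more frequencies.

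Fix $j$ and order the values $|g_l|$, $l\in C_j$, as $g_{(1)}\le g_{(2)}\le\cdots$. For $m\in\{1,2,4,\dots,N^2\}$ let

$$E_m=\{l\in C_j:|g_l|<g_{(m)}\}.$$

This set is symmetric and has fewer than $m$ elements, so $E_1=\emptyset$. Put

$$B_m=\sum_{l\in C_j\setminus E_m}w_j(l)\frac{y_l}{g_l}e_l,\qquad V_j(m)=\sum_{l\in C_j\setminus E_m}|g_l|^{-2}.$$

On the grid, let $\Pi_mu=u-\sum_{l\in E_m}\langle u,e_l\rangle e_l$. With $b$ as in (7), each coordinate of $B_m-\Pi_mb$ is a centred Gaussian variable of variance at most $\varepsilon^2V_j(m)$.

### 3.2 Tuning

The thresholds are

$$\sigma_1=5\varepsilon\sqrt{V_j(1)\log n},\qquad\sigma_{2m}=\max\Big\{\frac{\sigma_m}2,\ 5\varepsilon\sqrt{V_j(2m)\log n}\Big\}.\tag{8}$$

Thus $\sigma_m/2\le\sigma_{2m}\le\sigma_m$. Let $H$ be Huber's function, equal to $x^2$ for $|x|\le1$ and to $2|x|-1$ otherwise. Define the closed convex sets

$$\mathcal C=\{u:\|\Pi_mu-B_m\|_\infty\le\sigma_m\text{ for all }m\},\qquad \mathcal K_m=\Big\{u:\sum_{z\in Z_j}H\Big(\frac{u(z)}{\sigma_m}\Big)\le\frac{N^2}m\Big\}.$$

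The sets $\mathcal K_m$ decrease as $m$ increases.

### 3.3 The method

The *trimmed rule* treats each level with $2^j\le n$ as follows.

(a) Find the largest $\hat m$ such that $\mathcal C\cap\mathcal K_{\hat m}\neq\emptyset$. Let $\tilde b$ be the point of least Euclidean norm in this intersection.

(b) Put $\hat b=\tilde b\,\mathbb I\{|\tilde b|>\sigma_{\hat m}\}$ coordinatewise. If no $\hat m$ exists, put $\hat b=B_1$.

(c) Sum the functions $\mathcal S_j\hat b$ over the levels to obtain $\hat f$.

The *plain rule* uses $\hat b=B_1\mathbb I\{|B_1|>2\sigma_1\}$ in place of (a) and (b). It is a planar frame version of WaveD. Both rules depend only on $g$ and $n$.

### 3.4 Related approaches

Searching a sup-norm confidence set for a simple element is the principle of the Dantzig selector (Candès & Tao 2007). The fact that a sparse vector survives the loss of a few frequencies is the uncertainty principle of Donoho & Stark (1989). Donoho & Raimondo (2005) gave a two-dimensional WaveD algorithm. For spectral zeros in density deconvolution on the line, see Hall & Meister (2007) and Belomestny & Goldenshluger (2021).

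## 4 Asymptotic theory

### 4.1 Minimax exponents

Define

$$\alpha_{\rm dense}=\frac s{s+\nu+1},\qquad\alpha_{\rm line}=\frac{s-1/q+1/p}{s-1/q+3},\qquad\alpha_{\rm point}=\frac{s-2/q+2/p}{s-2/q+5/2}.$$

**Theorem 1.** *Let $1\le p,q,r\le\infty$ and $s>2(1/q-1/p)_+$. Under (A1) or (A2), suppose also that $q\le2$ or $p\le q$.*

*(i) Under (A1) or (A3),*
$$R_n=\varepsilon^{\min(\alpha_{\rm dense},\,\alpha_{\rm point})+o(1)}.\tag{9}$$

*(ii) Under (A2), if the ellipse is ruled,*
$$R_n=\varepsilon^{\min(\alpha_{\rm dense},\,\alpha_{\rm line},\,\alpha_{\rm point})+o(1)}.\tag{10}$$

*(iii) Under (A2), if the ellipse is not ruled, the right side of (9) is a lower bound for $R_n$ and that of (10) is an upper bound.*

*The upper bounds are attained by the trimmed rule if $q\le2$, and by the plain rule if $p\le q$ or (A3) holds.*

**Remarks** 1. When $p\le q$ the smallest exponent is $\alpha_{\rm dense}$, so the bounds in (iii) agree. This gives (3) in all three cases.

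2. The point exponent does not involve $\nu$. Small divisors cost nothing, at the level of exponents, for isolated singularities. The usual bound for thresholding after full inversion has $\nu+1$ in place of $5/2$, which is the reason for trimming.

3. All three phases occur for images of bounded variation, since $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$. For the disc of radius $1/16$, the exponent of $\varepsilon$ is

$$\frac14\quad(1\le p\le\tfrac43),\qquad\frac1{3p}\quad(\tfrac43\le p\le\tfrac32),\qquad\frac4{3p}-\frac23\quad(\tfrac32\le p<2).$$

In the middle phase the lower bound comes from functions concentrated along straight lines.

4. The closest statistical work is one-dimensional. Besides the papers in comment 1, it includes the $L^2$ minimax theory of Johnstone & Raimondo (2004) and the multichannel bounds of Pensky & Sapatinas (2011). We know of no earlier minimax rate for disc blur on the torus.

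### 4.2 The best symmetric apertures

The next result has no exceptional set and no loss of a factor $n^{o(1)}$.

**Theorem 2.** *Let $\Omega$ be any symmetric oval, $s>0$, $1\le p\le q<\infty$ and $1\le r\le\infty$. Then*

$$R_n\gtrsim n^{-s/(2s+6)}.$$

*Moreover, $R_n=O(n^{-s/(2s+6)})$ if and only if $\Omega$ satisfies (A2) and is not ruled.*

**Remarks** 1. The disc of radius $\sqrt3/16$ is therefore rate-optimal among all symmetric ovals. The disc of radius $1/16$ has the same exponent in this range but misses the rate by an unbounded factor.

2. On the circle, badly approximable widths are those with $\liminf l^2|g_l|>0$. Sections 6.3 and 6.4 give the planar counterpart: a symmetric oval has $\liminf|l|^{5/2}|g_l|>0$ if and only if it is a rational ellipse.

3. The arithmetic behind Theorem 2 concerns rational points near curves. The count used in the lower bound is of the type proved by Beresnevich, Dickinson & Velani (2007) and Beresnevich, Vaughan & Velani (2011). Smith (2025) used Ratner's theorems to single out rational quadrics in the homogeneous problem, and we claim no novelty for that principle. We need a version with a congruence condition and a displaced target. It is proved in section 6.4 by the methods of Dani & Margulis (1993) and Shah (2009).

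## 5 Proofs

**Outline.** Let $\theta=5-2\nu$, so that $\theta=0,1,2$ under (A1), (A2), (A3). For a finite set $S$ of frequencies put

$$D(S)=|S|^{1/2}\big/\max_{l\in S}|g_l|.$$

We say that $S$ is *at scale $N$* if $|l|\asymp N$ on $S$. The following claims are proved in section 6.

**(C1)** Under (A1), (A2) or (A3), all $g_l$ are non-zero, and $V_j(m)\lesssim N^{7+\eta}/\max(m,N^\theta)$ for every $\eta>0$.

**(C2)** Under (A1), for every $\eta>0$ and all large dyadic $N$, some $S$ at scale $N$ has $D(S)\ge N^{7/2-\eta}$.

**(C3)** For every symmetric oval and all large $N$, some $S$ at scale $N$ has $D(S)\gtrsim N^3$.

**(C4)** Under (A2), if the ellipse is not ruled, then $V_j(1)\lesssim N^6$.

**(C5)** Suppose that a symmetric oval is either a ruled rational ellipse or not a rational ellipse. Then there are sets $S_i$ at scales $N_i\to\infty$, with uniform constants, such that $D(S_i)/N_i^3\to\infty$.

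We combine these claims with one lemma for upper bounds and one for lower bounds.

**Lemma 1.** *Let $1\le q\le2$, $q\le p\le\infty$ and $b\in\mathcal C$. Put $\beta=\|b\|_q$ and*

$$\lambda=\min\Big\{\beta N^{2/q},\ \min_m(\sigma_m+\beta m^{1/q})\Big\}.$$

*The trimmed rule satisfies $\|\hat b-b\|_p\lesssim\min\{\sigma_1,\lambda^{1-q/p}\beta^{q/p}\}$.*

*Proof.* The constraint for $m=1$ gives $\|\hat b-b\|_\infty\le3\sigma_1$.

Call $m$ admissible if $128\beta\le\sigma_mm^{-1/q}$. If no $m$ is admissible, then $\sigma_1\lesssim\beta\le\lambda$ and we are done. Otherwise take the largest admissible $m$ and write $\sigma=\sigma_m$. Since $H(x)\le2|x|^q$, we have $b\in\mathcal K_m$. Hence $\hat m\ge m$ and $\tilde b\in\mathcal K_m$.

If $m=N^2$, then $\|\tilde b\|_\infty\le\sigma$, so $\hat b=0$. Also $\|b\|_\infty\lesssim\beta N^{2/q}=\lambda$. The result follows from $\|b\|_p\le\|b\|_\infty^{1-q/p}\beta^{q/p}$.

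Now let $m<N^2$. Split any $u\in\mathcal K_m$ as $u'+u''$, where $u'=u\,\mathbb I\{|u|\le\sigma\}$. Then $\|u'\|_2^2\le\sigma^2/(64m)$ and $\|u''\|_1\le\sigma/(64m)$. By Bessel's inequality,

$$\|u-\Pi_mu\|_\infty\le\sum_{l\in E_m}|\langle u,e_l\rangle|\le\sqrt m\|u'\|_2+m\|u''\|_1\le\sigma/2.$$

Apply this to $b$ and $\tilde b$. Both lie in $\mathcal C$, so $\|\tilde b-b\|_\infty\le3\sigma$ and $\|\hat b-b\|_\infty\le4\sigma$.

The vector $\hat b$ has at most $N^2/m$ non-zero coordinates. At the other coordinates the error is $|b|\le4\sigma$. Therefore

$$\|\hat b-b\|_p\lesssim\sigma m^{-1/p}+\sigma^{1-q/p}\beta^{q/p}.$$

Maximality of $m$ and (8) give $\sigma\asymp\beta m^{1/q}$, so the two terms have the same order. Finally $\sigma\lesssim\lambda$, because $\sigma_{m'}\ge\sigma$ for $m'\le m$ and $\beta m'^{1/q}\gtrsim\sigma$ for $m'\ge m$. □

**Lemma 2.** *If $S$ is at scale $N$ and $q<\infty$, then $R_n\gtrsim\min\{N^{-s},\varepsilon D(S)\}$ for every $p\ge1$. For $q=\infty$ this holds with $N^{-s}/\log N$ in place of $N^{-s}$.*

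*Proof.* Discarding at most half of $S$, we may assume $S\cap(-S)=\emptyset$. Take the prior

$$f(x)=\tau\sqrt{2/|S|}\sum_{l\in S}(\xi_l\cos2\pi l\cdot x+\xi_l'\sin2\pi l\cdot x),\qquad\tau\le\varepsilon D(S),$$

with independent standard normal $\xi_l,\xi'_l$. Given the data, these variables are independent Gaussians with variances at least $1/2$. Thus $f(x)$ has posterior variance at least $\tau^2$, and every estimator has Bayes $L^1$ risk at least $c_0\tau$.

Let $\bar q=\max(q,2)$. Then $\mathbb E\|f\|_{\bar q}^2\lesssim\tau^2$, with an extra factor $\log N$ if $q=\infty$. Let $\Theta$ consist of the functions with spectrum in $\pm S$ and $\|f\|_{\bar q}\le C_*\tau$. Replacing an estimate by zero whenever its $L^1$ norm exceeds $2C_*\tau$ does not increase its $L^1$ loss on $\Theta$. Hence, for any $\hat f$,

$$c_0\tau\le\sup_\Theta\mathbb E\|\hat f-f\|_1+3\,\mathbb E\big[\|f\|_{\bar q};f\notin\Theta\big]\le\sup_\Theta\mathbb E\|\hat f-f\|_1+\frac{3\,\mathbb E\|f\|^2_{\bar q}}{C_*\tau}.$$

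The last term is at most $c_0\tau/2$ if $C_*$ is a large constant, or a large multiple of $\log N$ when $q=\infty$. Finally, $\Theta\subset\mathcal F$ when $C_*\tau\le cN^{-s}$. □

**Proof of Theorem 1: upper bounds.** If $p<q$, we bound the $L^p$ loss by the $L^q$ loss, which has the same exponent. So let $p\ge q$.

Let $\mathcal E$ be the event that $b\in\mathcal C$ at every level with $N\le n$. There are $O(n^2\log n)$ scalar constraints, so $P(\mathcal E^c)\lesssim n^{-10}$. For either rule and all data, $\|\hat b-B_1\|_\infty\le2\sigma_1$. By (C1), the loss therefore has root mean square at most $n^{3+o(1)}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(\varepsilon)$ to the risk, which is negligible.

By Nikolskii's inequality, the levels with $N>n$ contribute $O(n^{-(s-2/q+2/p)})$. This is $O(\varepsilon^{\alpha_{\rm point}})$ because $s-2/q+5/2>1/2$.

Fix a small $\eta>0$ and put $\tilde\varepsilon=\varepsilon n^\eta$. By (C1) and (8),

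$$\sigma_m\lesssim\tilde\varepsilon N^{7/2}\max(m,N^\theta)^{-1/2}.$$

By (7), $\beta\lesssim N^{-s}$. Define $N_1\le N_2\le N_3$ by

$$N_1^{s+\nu+1}=N_2^{s-\theta/q+\nu+1}=N_3^{s-2/q+5/2}=1/\tilde\varepsilon.$$

Define also $m_N$ by $m_N^{1/q+1/2}=\tilde\varepsilon N^{s+7/2}$. It equals $N^\theta$ at $N_2$ and $N^2$ at $N_3$. Hence $N^\theta\le m_N\le N^2$ between these points, and a dyadic $m\asymp m_N$ gives $\lambda\lesssim N^{-s}m_N^{1/q}$ there. On $\mathcal E$, Lemma 1 yields

$$\|\hat b-b\|_p\lesssim\begin{cases}\tilde\varepsilon N^{\nu+1},&N\le N_1,\\(\tilde\varepsilon N^{\nu+1})^{1-q/p}N^{-sq/p},&N_1\le N\le N_2,\\N^{-s}m_N^{1/q-1/p},&N_2\le N\le N_3,\\N^{-s+2/q-2/p},&N\ge N_3.\end{cases}\tag{11}$$

The right side is continuous and is a power of $N$ on each piece. It increases on the first piece and decreases on the last. Its maximum is therefore one of

$$N_1^{-s}=\tilde\varepsilon^{\alpha_{\rm dense}},\qquad N_2^{-s+\theta/q-\theta/p},\qquad N_3^{-s+2/q-2/p}=\tilde\varepsilon^{\alpha_{\rm point}}.$$

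The middle value is $\tilde\varepsilon^{\alpha_{\rm line}}$ if $\theta=1$, and equals one of the other two if $\theta=0$ or 2. Summing over $O(\log n)$ levels with (7), and letting $\eta\downarrow0$, proves the bounds for the trimmed rule.

On $\mathcal E$ the plain rule satisfies $|\hat b-b|\le3\min(\sigma_1,|b|)$ coordinatewise. For every $q$ this gives the first two lines of (11), and it gives the fourth bound at all $N$. The third line is then automatic if $p=q$. Under (A3) it is not needed, since $N_2=N_3$. □

**Proof of Theorem 1: lower bounds.** For $\alpha_{\rm dense}$, apply Lemma 2 and balance its two terms. Use (C2) under (A1) and (C3) under (A2). Under (A3) use $S=C_j$, for which $D(S)\gtrsim N^{5/2}$ by (4).

For the other exponents we use the two-point bound: if $u\in\mathcal F$ and $\|u\star g\|_2\le\varepsilon$, then $R_n\gtrsim\|u\|_p$.

*Points.* Let $u=\tau N^{-2}\sum_lw_j(l)e_l$. Poisson summation gives $\|u\|_k\lesssim\tau N^{-2/k}$ for $1\le k\le\infty$, and $\|u\|_2\asymp\tau/N$. From $\|u\|_2^2\le\|u\|_p\|u\|_{p'}$ we get $\|u\|_p\asymp\tau N^{-2/p}$. By (4), $\|u\star g\|_2\lesssim\tau N^{-5/2}$. Take $\tau=c\varepsilon N^{5/2}$, with $c$ small and $\varepsilon N^{5/2}\asymp N^{-s+2/q}$. Then $R_n\gtrsim\varepsilon^{\alpha_{\rm point}}$.

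*Lines.* Let $Q$ be constant on $(l_0,K_0)+\mathbb Z(v',v_3)\subset\Lambda$. Then $Q(v',v_3)=0$, so $v'\ne0$ and we may take $v_3>0$. By (6), $|g_{l_0+tv'}|\lesssim t^{-5/2}$ as $t\to+\infty$. For a non-zero smooth $\omega\ge0$ supported in $[1,2]$, put

$$u=\tau N^{-1}\operatorname{Re}\sum_{t\in\mathbb Z}\omega(t/N)e_{l_0+tv'}.$$

Then $|u(x)|\lesssim\tau(1+N\operatorname{dist}(v'\cdot x,\mathbb Z))^{-2}$ and $\|u\|_2\asymp\tau N^{-1/2}$. As before, $\|u\|_k\asymp\tau N^{-1/k}$ for all $k$. Also $\|u\star g\|_2\lesssim\tau N^{-3}$. Taking $\tau=c\varepsilon N^3$ with $\varepsilon N^3\asymp N^{-s+1/q}$ gives $R_n\gtrsim\varepsilon^{\alpha_{\rm line}}$. □

**Proof of Theorem 2.** The lower bound follows from Lemma 2 and (C3), with $N=\varepsilon^{-1/(s+3)}$.

If (A2) holds and the ellipse is not ruled, use $\hat f=\sum_l\chi(l/N)(y_l/g_l)e_l$ with $N$ dyadic. Its bias is $O(N^{-s})$ in $L^p$. By (C4), its noise is Gaussian with pointwise variance $O(\varepsilon^2N^6)$. Hence its risk is $O(N^{-s}+\varepsilon N^3)$, which gives the rate.

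In all other cases, either some $g_l$ vanishes and $R_n\not\to0$, or (C5) applies. In the latter case write $D(S_i)=L_iN_i^3$ and choose $n$ with $\varepsilon L_iN_i^3\asymp N_i^{-s}$. Lemma 2 gives $R_n\gtrsim(L_i\varepsilon)^{s/(s+3)}$, and $L_i\to\infty$. □

## 6 Appendix

Notation introduced in a subsection is local to it. For (C1) we use

$$V_j(m)\le m\,g_{(m)}^{-2}+\sum_{i>m}g_{(i)}^{-2}.\tag{12}$$

### 6.1 Typical apertures

Let $\hat g_0$ be the transform for $\Omega_0$. Put $k=1$ if $\Omega_0$ is symmetric and $k=2$ if it is skew. We first show that, for large $N$ and all $\delta>0$,

$$\operatorname{area}\{\xi:|\xi|\asymp N,\ |\hat g_0(\xi)|\le\delta N^{-3/2}\}\lesssim\delta^kN^2.\tag{13}$$

For $k=1$, integrate (5) along rays.

For $k=2$ we may assume that $\delta$ is small. Write the ratio of the second term of (4) to the first as $e^{U+i\Theta}$. Then

$$U=U_0(\varphi)+O(N^{-1}),\qquad U_0=\tfrac12\log\frac{\rho(\varphi+\pi)}{\rho(\varphi)},\qquad\Theta=2\pi\{h(\xi)+h(-\xi)\}-\tfrac{3\pi}2+O(N^{-1}).$$

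The radial derivative of $\Theta$ is of order one, so $(\Theta,\varphi)$ are coordinates, with area element $\asymp N\,d\Theta\,d\varphi$. The radial derivative of $U$ is $O(N^{-2})$, and the angular derivative of $\Theta$ is $O(N)$. At fixed $\Theta$ we thus have $\partial U/\partial\varphi=U_0'+O(N^{-1})$.

The set in (13) requires $|U|\lesssim\delta$ and $\operatorname{dist}(\Theta,\pi+2\pi\mathbb Z)\lesssim\delta$. The second condition confines $\Theta$ to a set of measure $O(\delta N)$. Since $U_0$ has simple zeros, the first then confines $\varphi$ to a set of measure $O(\delta)$. This proves (13).

*Proof of (C1) under (A1) and (A3).* For $M\Omega_0$ we have $g_l=\hat g_0(M^{\top}l)$. Draw $M$ uniformly from a relatively compact open subset of $GL_2(\mathbb R)$, or of the group of rotation-dilations. The second choice also covers discs of random radius.

For $l\in C_j$, $j\ge1$, the vector $M^\top l$ lies in $|\xi|\asymp N$ and has density $O(N^{-2})$. By (13), the expected number of $l\in C_j$ with $|g_l|\le\delta N^{-3/2}$ is $O(\delta^kN^2)$.

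Apply Markov's inequality to the $O(j)$ dyadic values $\delta\in[N^{-3},1]$, and then Borel–Cantelli. Almost surely, for all large $j$, these numbers are all at most $j^3\delta^kN^2$. Consequently

$$g_{(i)}\gtrsim N^{-3/2}\big(i/(j^3N^2)\big)^{1/k},$$

and (12) gives the bound in (C1). The zero set of the analytic function $\hat g_0$ is null, so almost surely no $g_l$ vanishes. □

*Proof of (C2) for linear images.* By (5), the set

$$\{N\le|\xi|\le2N:\ |\hat g_0(\xi)|\le N^{-7/2+\eta}\}$$

has area $\asymp N^\eta$ for $0<\eta<1$. A Haar-random unimodular planar lattice misses a set of area $V$ with probability $O(1/V)$ (Athreya & Margulis 2009, Theorem 2.2). Fix $\det M$ and rescale. Borel–Cantelli over dyadic $N$, followed by Fubini, shows that for almost every $M$ the lattice $M^\top\mathbb Z^2$ meets these sets for all large $N$. Take $S$ to be one such frequency. □

### 6.2 Almost every disc

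For discs only one parameter is available, so (C2) needs a different argument. We use the Mellin transform approach of Bourgain (2016) to generic ternary forms. There the optimal exponent requires the Lindelöf hypothesis. We avoid it by splitting a short integer factor off the frequency.

Fix $0<\eta\le1/4$ and a compact interval $I$ for $x=\log(64a^2)$. Put

$$W=N^\eta,\qquad M=N^2/W^2,\qquad\delta=1/(MN),\qquad\lambda_K=K^2-12/\pi^2.$$

Let $K$ range over the primes $\equiv1\bmod4$ in $[N,2N]$. Let $l'$ range over the lattice points with $M/C\le|l'|^2\le CM$, where $C=C(I)$ is large. Let $w$ range over the integers in $(W,2W]$.

Let $\mu_1$ place a unit mass at $\log(\lambda_K/|l'|^2)$ for each pair $(K,l')$, and let $\mu_2$ place a unit mass at each $-2\log w$. Put $\mu=\mu_1*\mu_2$. If $x$ is within $\delta$ of an atom of $\mu$, then $l=wl'$ satisfies

$$|64a^2|l|^2-\lambda_K|\lesssim N^2\delta=N^{-1+2\eta}.$$

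By (6), $|g_l|\lesssim N^{-7/2+2\eta}$. We must show that the remaining $x\in I$ have small measure.

*Step 1: close pairs.* We claim that there are $O(MN)$ solutions of

$$|m/m'-\lambda_K/\lambda_{K'}|\lesssim\delta\tag{14}$$

in $K,K'$ and integers $m,m'\asymp M$.

Fix $K,K'$ for which a solution exists. Let $u/v$ be a fraction of least denominator in the interval defined by (14), so that $v\lesssim M$. Every solution has $|mv-m'u|\lesssim v/N$, and each value of $mv-m'u$ determines $m'$ modulo $v$. There are therefore $O(M/v+M/N)$ solutions for this pair.

The pairs with $K=K'$, the pairs with $v>N$, and all the terms $M/N$ contribute $O(MN)$ in total.

For $K\ne K'$, the fractions $K/K'$ are distinct by primality, and so are $(2N)^{-2}$-separated. Also $\lambda_K/\lambda_{K'}=(K/K')^2+O(N^{-2})$ and $\delta\le N^{-2}$. Hence each $u/v$ serves $O(1)$ such pairs, and $O(V^2)$ pairs have $v\asymp V$. Summing $V^2\cdot M/V$ over dyadic $V\le N$ proves the claim.

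Take a smooth probability density $\phi$ supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. Write $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$. An integer of size $M$ is a sum of two squares in at most $N^{o(1)}$ ways, so the claim gives

$$\|\mu_1*\phi_\delta\|_2^2\le\delta^{-1}MN^{1+o(1)}=(MN)^2N^{o(1)}.\tag{15}$$

*Step 2: smoothing.* The Kusmin–Landau and van der Corput estimates (Graham & Kolesnik 1991, chapter 2) give $\kappa=\kappa(\eta)\in(0,1)$ such that

$$|\hat\mu_2(t)|=\Big|\sum_ww^{2it}\Big|\lesssim\frac W{1+|t|}+W^{1-\kappa}\qquad(|t|\le N^4).$$

Put $\tau=W^{-\kappa}$. Since $|1-\hat\phi(\tau t)|\lesssim\min(1,\tau|t|)$, we have $|\hat\mu_2(t)(1-\hat\phi(\tau t))|\lesssim W^{1-\kappa}$ in this range. The range $|t|>N^4$ is negligible, because $\hat\phi$ decays rapidly and $\delta\ge N^{-3}$. Plancherel's identity and (15) give

$$\|\mu*\phi_\delta-\mu*\phi_\delta*\phi_\tau\|_2\le W^{1-\kappa}MN^{1+o(1)}.$$

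For each $x\in I$, $K$ and $w$, there are $\gtrsim\tau M$ points $l'$ whose atom lies within $\tau/4$ of $x$. Indeed, these are the lattice points of an annulus of radius $\asymp\sqrt M$ and width $\asymp\tau\sqrt M\to\infty$. Thus

$$\mu*\phi_\delta*\phi_\tau\gtrsim WMN/\log N\quad\text{on }I.$$

By Chebyshev's inequality, the subset of $I$ on which $\mu*\phi_\delta$ vanishes has measure at most $W^{-2\kappa}N^{o(1)}$. This is summable over dyadic $N$. Borel–Cantelli, applied to countably many $I$ and $\eta$, proves (C2) for discs. □

### 6.3 Rational ellipses

The values of $Q$ on $\mathbb Z^3$ lie in $d^{-1}\mathbb Z$ for some integer $d\ge1$. Since $\pi^2$ is irrational, (6) gives $|g_l|\gtrsim|l|^{-5/2}$ for large $|l|$.

*Proof of (C1) under (A2).* Let $1\lesssim t\lesssim N$. If $l\in C_j$ and $|g_l|\le tN^{-5/2}$, then $|Q(l,K)|\lesssim t$ for some $K\asymp N$ with $(l,K)\in\Lambda$. There are $O(tN)$ choices of $K$ and of the value of $Q$. Each fixes the value of the rational definite form $h(l)^2$, which leaves $N^{o(1)}$ choices of $l$ by the divisor bound. Hence

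$$g_{(i)}\ge N^{-7/2-o(1)}\max(i,N),$$

and (12) applies. □

*Proof of (C4).* Fix $\mu$ with $|\mu|\lesssim N$, and consider the points $P=(l,K)\in\Lambda$ with $l\in C_j$, $K>0$ and $Q(P)=\mu$. Write $8h(l)=|Al|$ for an invertible matrix $A$, and put $x=|Al|+K\asymp N$. For two such points, let $\psi$ be the angle between $Al$ and $Al'$. Since $|Al|-K=\mu/x$,

$$Q(P-P')=4|Al||Al'|\sin^2(\psi/2)-\mu\frac{(x-x')^2}{xx'}.$$

Divide the angles into arcs of length $c/N$, and the range of $x$ into intervals of length $cN(1+|\mu|)^{-1/2}$. For small $c$, two points in one cell have $|Q(P-P')|<1/d$, so $Q(P-P')=0$. As $Q(P)=Q(P')$, the form is then constant on $P'+\mathbb Z(P-P')\subset\Lambda$. The ellipse is not ruled, so $P=P'$.

There are thus $O(N(1+|\mu|)^{1/2})$ such points. Hence $O(Nt^{3/2})$ frequencies in $C_j$ have $|g_l|\le tN^{-5/2}$. Summing over dyadic $t$ with $1\lesssim t\lesssim N$,

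$$V_j(1)\lesssim\sum_tNt^{3/2}\cdot N^5t^{-2}\lesssim N^6.\qquad\square$$

*Proof of (C5) for ruled ellipses.* Let $Q=\mu$ on $P+\mathbb Zv\subset\Lambda$, with $v_3>0$. Let $\Gamma_Q$ be the group of integer matrices in $SO(Q)^\circ$ that are congruent to the identity modulo 4. It preserves $\Lambda$. It is a lattice in $SO(Q)^\circ\cong PSL_2(\mathbb R)$ (Borel & Harish-Chandra 1962), and the rational null vector $v$ defines a cusp.

Up to constants, $\sum_{u\in\Gamma_Qv}|u|^{-1}$ is the Eisenstein series of this cusp at its pole (Iwaniec 2002, chapter 6). It therefore diverges.

Each $u\in\Gamma_Qv$ is the step of a progression in $\Lambda$ on which $Q=\mu$. For large $N$, that progression has $\gtrsim N/|u|$ points with $K\in[N,2N]$. Distinct $u$ are not parallel, so two of these progressions share at most one point. Hence the number of points of $\Lambda$ with $Q=\mu$ and $K\in[N,2N]$, divided by $N$, tends to infinity. Their frequencies $l$ are distinct, are at scale $N$, and satisfy $|g_l|\lesssim N^{-5/2}$ by (6). □

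### 6.4 Symmetric ovals and the space of lattices

We prove (C3) and the remaining case of (C5).

*Step 1: renormalisation.* Let $F(x)=8h(1,x)$. Then $F''(x)=8\rho(\arctan x)(1+x^2)^{-3/2}>0$. Parametrise

$$\gamma(t)=(1,x(t),F(x(t))),\qquad x'(t)^3F''(x(t))=1.$$

The matrix $B(t)$ with columns $\gamma,\gamma',\gamma''$ has determinant one. Differentiating the determinant and looking at first coordinates shows that $\gamma'''$ is a multiple of $\gamma'$.

We keep $t$ in a short compact interval $I$. For real $N\ge1$ put

$$A_N=\operatorname{diag}(N^{-1},1,N),\qquad L(N,t)=A_NB(t)^{-1},$$

$$U_u(X,Y,Z)=(X,\ Y+uX,\ Z+uY+u^2X/2).$$

Write $U_u=\exp(u\mathfrak n)$. Then $\partial_tL=-(N\mathfrak n+O(N^{-1}))L$, so for bounded $u$

$$L(N,t+u/N)=(U_{-u}+O(N^{-2}))L(N,t).\tag{16}$$

Both $A_N$ and $U_u$ preserve $Q_0=Y^2-2XZ$.

*Step 2: from lattice points to small coefficients.* Suppose that $P=(l,K)\in\Lambda$ and that $v=L(N,t)P$ lies in a fixed compact subset of $\{X\ge1\}$. Then $l_1=NX$, and $l_2/l_1=x(t^*)$ for some $t^*=t+O(1/N)$.

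With $d=K-8h(l)$ we have $P=l_1\gamma(t^*)+(0,0,d)$. Hence

$$L(N,t^*)P=\big(l_1/N,\ -x''(t^*)d,\ Nx'(t^*)d\big).$$

By (16) this vector is bounded, so $d=O(1/N)$. Also by (16), $Q_0(v)=-2l_1x'(t^*)d+O(N^{-2})$. Substitution in (5) gives

$$|g_l|\lesssim N^{-5/2}\big(|Q_0(v)-b(t)|+N^{-1}\big),\qquad b=-\frac{2x'\,c(\arctan x)}{\sqrt{1+x^2}}.\tag{17}$$

For large $N$, a given $l$ determines $K$ and arises only for $t$ in a set of measure $O(1/N)$. So if the regions $\mathcal R_t$ lie in the fixed compact set, the number of distinct $l$ with $L(N,t)(l,K)\in\mathcal R_t$ for some $t\in I$ and $(l,K)\in\Lambda$ is

$$\gtrsim N\int_I\#\big(L(N,t)\Lambda\cap\mathcal R_t\big)\,dt.\tag{18}$$

*Step 3: non-divergence, and proof of (C3).* Suppose that the dual of $L(N,t)\mathbb Z^3$ has a non-zero vector shorter than $\eta$. Then some $m\in\mathbb Z^3\setminus\{0\}$ satisfies

$$|m\cdot\gamma(t)|<\eta/N,\qquad|m\cdot\gamma'(t)|<\eta,\qquad|m|\lesssim\eta N.$$

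Let $I$ be a short enough interval about any given point. By Bernik, Kleinbock & Margulis (2001, Theorem 1.4), the set of such $t\in I$ has measure $O(\eta^{1/3})$ for small $\eta$ and large $N$. By Mahler's criterion, the laws of the lattices $L(N,t)\mathbb Z^3$, with $t$ uniform on $I$, are tight.

In particular, for half of the $t\in I$ the covering radius is bounded by a constant. For these $t$, the coset $L(N,t)\Lambda$ meets a fixed large ball in $\{X\ge1\}$. By (17) and (18), there are $\gtrsim N$ frequencies at scale $N$ with $|g_l|\lesssim N^{-5/2}$. This proves (C3).

*Step 4: choice of arc.* From now on $\Omega$ is not a rational ellipse. For a ternary quadratic form $\Psi$, write $y_\Psi(t)=\Psi(\gamma(t))$. We can choose $I$ so that Step 3 applies and the following hold.

(a) There are $C,\kappa>0$ such that, for all $\Psi$, all intervals $J\subset I$ and all $\delta>0$,
$$|\{t\in J:|y_\Psi(t)|<\delta\sup\nolimits_J|y_\Psi|\}|\le C\delta^\kappa|J|.$$

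(b) The forms with $y_\Psi\equiv0$ on a subinterval make up a space $\mathcal N$ that does not depend on the subinterval. It is either zero or spanned by a non-degenerate form that is not proportional to a rational one.

To see this, consider the Wronskian of the six quadratic monomials in $\gamma$. By Monge's equation for conics, it vanishes exactly where $((F'')^{-2/3})'''=0$. If it vanishes identically, then $\rho^{-2/3}$ is a quadratic form in $(\cos\varphi,\sin\varphi)$, on a half-circle and hence by symmetry everywhere. This makes $\Omega$ an ellipse.

So for a non-ellipse we take $I$ about a point where the Wronskian is non-zero, and then $\mathcal N=0$. For an ellipse, the monomials are analytic and $\mathcal N=\mathbb RQ$, with $Q$ not proportional to a rational form. In both cases (a) is Corollary 3.5 of Bernik et al. (2001), applied to a basis of the span of the monomials.

*Step 5: equidistribution.* Let $\Gamma$ be the principal congruence subgroup of level 4 in $SL_3(\mathbb Z)$. Fix a closed interval $I'\subset I$. Let $\mu_\tau$ be the law of $L(N,t)\Gamma$ in $SL_3(\mathbb R)/\Gamma$ when $(\log N,t)$ is uniform on $[0,\tau]\times I'$. We claim that $\mu_\tau$ converges to Haar measure as $\tau\to\infty$.

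By Step 3, every limit $\mu$ is a probability. It is invariant under all $A_N$ by the averaging, and under all $U_u$ by (16). These generate a Borel subgroup of $G_0=SO(Q_0)^\circ$. A probability invariant under that subgroup is $G_0$-invariant (Mozes 1995).

The group $G_0$ is maximal among proper connected subgroups of $SL_3(\mathbb R)$. By Ratner (1991), each ergodic component of $\mu$ is therefore Haar measure or is carried by a closed orbit $G_0L_0\Gamma$ of finite volume. For such an orbit, $Q_0\circ L_0$ is proportional to an integral form, by the Borel density theorem. There are thus countably many such orbits, and it suffices to show that each has $\mu$-measure zero.

Fix one of them and let $\mathcal D=\{Q_0\circ L_0\zeta:\zeta\in\Gamma\}$. These forms have the same determinant as $Q_0$ and lie in a fixed multiple of the lattice of integral forms. Fix a compact $\mathcal K\subset G_0$. Let $O_\eta=\mathcal B_\eta\mathcal KL_0\Gamma$, where $\mathcal B_\eta$ is the open $\eta$-ball about the identity. Write

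$$\Delta_\Psi(t)=\|\Psi\circ L(N,t)^{-1}-Q_0\|.$$

Call $t\in I'$ *bad* if $L(N,t)\Gamma\in O_\eta$. For bad $t$, some $\Psi\in\mathcal D$ has $\Delta_\Psi(t)\lesssim\eta$. By discreteness of $\mathcal D$ and compactness of $\mathcal K$, there is a small $\eta_0>0$, independent of $\eta$ and $N$, such that at a bad $t$ at most one $\Psi\in\mathcal D$ has $\Delta_\Psi(t)\le\eta_0$.

Take $\eta$ much smaller than $\eta_0$, and $N$ large. Given a bad $t$ and its form $\Psi$, let $J$ be the largest interval in $I'$ containing $t$ on which $\Delta_\Psi\le\eta_0$. Since $L(N,t')\gamma(t')=(1/N,0,0)$ for every $t'$, we have

$$N^2|y_\Psi|\lesssim\Delta_\Psi.\tag{19}$$

First, $J\ne I'$. Otherwise (19) gives $\operatorname{dist}(\Psi,\mathcal N)=O(N^{-2})$. Since $\det\Psi$ is fixed, (b) then confines $\Psi$ to a bounded, hence finite, subset of $\mathcal D$. That subset is disjoint from $\mathcal N$, a contradiction for large $N$.

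So $J$ has an endpoint $t_1$ with $\Delta_\Psi(t_1)=\eta_0$. By (16), $|t_1-t|\ge1/N$. Put $\Psi_1=\Psi\circ L(N,t_1)^{-1}$. For $0\le u\le1$, with the sign that points towards $t$, (16) gives

$$N^2y_\Psi(t_1\pm u/N)=\Psi_1(1,\pm u,u^2/2)+O(N^{-2}).$$

Only multiples of $Q_0$ vanish on this arc of a parabola. Moreover $\operatorname{dist}(\Psi_1,\mathbb RQ_0)\gtrsim\eta_0$, because $\det\Psi_1=\det Q_0$. Hence $N^2\sup_J|y_\Psi|\gtrsim\eta_0$.

By uniqueness, every bad point of $J$ has the same form $\Psi$. By (19), $N^2|y_\Psi|\lesssim\eta$ at all of them. By (a), they occupy a fraction $O((\eta/\eta_0)^\kappa)$ of $J$.

Any compact set of bad points is covered by finitely many such intervals, which may be chosen to overlap at most twice. The bad set therefore has measure $O((\eta/\eta_0)^\kappa|I'|)$ for all large $N$. As $O_\eta$ is open, $\mu(O_\eta)\lesssim(\eta/\eta_0)^\kappa$. Let $\eta\to0$ and then let $\mathcal K$ exhaust $G_0$. This proves the claim.

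*Step 6: proof of (C5).* Fix $0<\delta<1$ and divide $I$ into intervals $I'$ on which $b$ varies by at most $\delta$. On each, choose a value $b'$ of $b$ and put

$$\mathcal R_t=\{1<X<2,\ |Y|<1,\ |Q_0-b'|<\delta\}.$$

These open sets have volume $\asymp\delta$ and lie in a compact set independent of $\delta$.

Since $\Gamma$ preserves $\Lambda$, the function $L\Gamma\mapsto\#(L\Lambda\cap\mathcal R_t)$ is well defined. It is lower semicontinuous. Its Haar mean is a fixed positive multiple of $\operatorname{vol}\mathcal R_t$, because the mean counting measure is $SL_3(\mathbb R)$-invariant on $\mathbb R^3\setminus\{0\}$ and is locally finite by Siegel's formula.

Apply Step 5 to each $I'$ and add. The integral in (18) has lower logarithmic average $\gtrsim\delta$, so it is $\gtrsim\delta$ for arbitrarily large $N$. For these $N$, (17) and (18) give $\gtrsim\delta N$ frequencies at scale $N$ with $|g_l|\lesssim\delta N^{-5/2}$. They form a set with

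$$D(S)\gtrsim\delta^{-1/2}N^3.$$

The constants do not depend on $\delta$, and letting $\delta\to0$ proves (C5). □

### 6.5 The zeros of $J_1$

Write $J_1=\mathcal M\cos\vartheta$ in terms of its modulus and phase. Then $\vartheta'=2/(\pi x\mathcal M^2)$ and $\vartheta(x)-x\to-3\pi/4$. Watson (1944, section 13.75) gives

$$\frac3{8x^2}-\frac{45}{128x^4}\le y:=\frac{\pi x}2\mathcal M^2-1\le\frac3{8x^2}.$$

For $x\ge1$ we have $y\ge0$ and $y-y^2\le1-\vartheta'\le y$. Integrating from $x$ to infinity,

$$\frac3{8x}-\frac{21}{128x^3}\le\vartheta(x)+\frac{3\pi}4-x\le\frac3{8x}.$$

Put $x=2\pi h(l)$ and $\Phi=3+4\vartheta(x)/\pi$. Then $|g_l|\asymp|l|^{-3/2}\operatorname{dist}(\Phi,1+4\mathbb Z)$, and

$$\frac{16}{\pi^2}\Big(\frac34-\frac{21}{64x^2}\Big)\le\Phi^2-64h(l)^2\le\frac{16}{\pi^2}\Big(\frac34+\frac9{64x^2}\Big).\tag{20}$$

This proves (6).

If $g_l=0$, then $\Phi$ is an integer and $x$ is a positive zero of $J_1$, so $x>3.8$. By (20), $1<\Phi^2-64h(l)^2<5/4$. For a disc with $256a^2\in\mathbb N$, this quantity is a multiple of $1/4$, which is impossible. All such discs therefore satisfy (A2).
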